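# Critical Nodes in Randomly Coupled Interdependent Networks: A Reduction to Single-Layer Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the choice of $k$ critical nodes in an $n$-node, two-layer interdependent network with cascading failures. For the pairwise connectivity metric, the worst case remains intractable even if the budget may be exceeded by a nearly polynomial factor. We prove that this obstacle disappears when the dependency arcs are placed on the layers by a uniformly random relabeling. The layers, the pattern of arcs and the number of cascade stages are arbitrary. For deterministic propagation and any fixed monotonic metric, with high probability the optimal attack is matched by $O(k\log n)$ greedily chosen nodes together with $O(k\log n/\log\log n)$ deletions whose cascades are ignored. For pairwise connectivity this gives a polynomial-time algorithm that comes within a factor $1+\eta$ of the optimum using $O(\eta^{-1}k\log^2 n)$ nodes. With a further logarithmic loss and a small failure probability, the reduction extends to probabilistic propagation, provided that the deletions are chosen after the cascade is observed. For independent random arcs, it also extends to cascades in which damage inside a layer causes further failures. There the budget grows by a factor polynomial in $\log n$ and the number of stages, or by a polylogarithmic factor for completed cascades if the benchmark is coupled slightly more weakly.

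**Keywords** Interdependent networks · Cascading failures · Critical nodes · Approximation algorithms · Semi-random models

## 1 Introduction

A power grid and the network that controls it can be damaged in two ways. Failures travel between the systems along dependency arcs, and the failed nodes fragment each system. An attack is most dangerous when the two effects are coordinated, so that a small cascade lands exactly on a cut. Assessing vulnerability therefore seems to require a joint optimization over both systems.

Veremyev, Pavlikov, Pasiliao, Thai and Boginski [16] formalized this task. They choose $k$ nodes so as to minimize, after $S$ cascade stages, one of two metrics:

- the number of operational nodes (problem CNPIN-1);
- the number of connected pairs of operational nodes (problem CNPIN-2).

They proved NP-completeness of both problems, found the second much harder in practice, and asked for efficient algorithms. Their test instances join given layers, such as the IEEE 118-bus grid, by random arcs.

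We show that for instances of this kind the joint optimization is unnecessary, up to logarithmic factors in the budget. In our main model an adversary chooses both layers and the entire pattern of dependencies. Only the assignment of nodes to positions in the pattern is random. The following statements hold with high probability.

- Under deterministic propagation, for any $S$ and any fixed monotonic metric, it suffices to run the greedy algorithm for CNPIN-1 and then solve a critical node problem *without cascades*. The two steps use $O(k\log n)$ and $O(k\log n/\log\log n)$ nodes (Theorem 1). Both orders are best possible, in the senses given in Section 3.
- Consequently CNPIN-2 can be solved in polynomial time to within $1+\eta$, using $O(\eta^{-1}k\log^2 n)$ nodes (Theorem 2). Without the random assignment, a budget of $2^{\log^{1-\varepsilon}n}k$ is insufficient unless P = NP.
- Under probabilistic propagation, a two-phase attack with $O(\eta^{-1}k\log^2 n)$ nodes matches any given $k$-node attack in all but an $\eta$ fraction of the scenarios (Theorem 3). Its second phase observes the cascade.
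- Suppose that the arcs are independent and that each layer has its own monotone failure rule. The coupled problem then reduces to the corresponding single-layer problem, with a loss polynomial in $S$ and $\log n$ (Theorem 4). The dependence on $S$ disappears if the benchmark has slightly sparser arcs (Theorem 5).

The attacker knows the realized arcs and may take the luckiest of about $n^k$ attacks. That choice is worth only $k\log n$ bits, and we show that a comparable number of direct deletions replaces it. The replacement needs some surplus of failed nodes. A cascade much larger than the optimal one need not exist, so we compare two cascades only outside their common part.

### 1.1 Related Previous Work

The single-layer critical node problem was formulated in [2], and Dinh et al. [5] gave bicriteria approximations for its budget-minimizing version. CNPIN-1 is a coverage problem, to which the greedy analysis of influence maximization applies [10]. CNPIN-2 contains the minimum label cut problem, which is hard to approximate [18] and has polynomial integrality gaps [19].

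Random coupling has been a standard assumption since Buldyrev et al. [4]. Attacks on such systems have been studied through heuristics and worst-case hardness [3,12]. The closest earlier work is that of Zhang and Modiano [17]. They show that randomly assigned suppliers are a near-optimal *design* for the number of supplier failures needed to disconnect a given layer. We are not aware of an earlier polylogarithmic guarantee for CNPIN-2 with arbitrary layers and random arcs. Using a random relabeling as the only source of randomness follows the permutation-invariant model of [11].

Lemma 1 below is a concentration inequality of Talagrand's type [15], proved by his induction. Its use is close in spirit to the fragment arguments of [1,13]. Lemma 4 uses standard region growing [8]. Both proofs are included for completeness.

## 2 Critical Nodes in Randomly Coupled Networks: Basic Model

The layers are undirected graphs $G_1=(V_1,E_1)$ and $G_2=(V_2,E_2)$. Put $V=V_1\cup V_2$ and $n=|V|\ge3$. A dependency arc $(x,y)$ joins nodes of different layers and means that the failure of $x$ causes the failure of $y$. For $X\subseteq V$ we write $X_\ell=X\cap V_\ell$.

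**Definition 1 (Monotonic metric)** A function $F:2^V\to\mathbb R$ of the failed set is *monotonic* if $X\subseteq X'$ implies $F(X)\ge F(X')$. The *static problem* with budget $t$ is to compute
$$F^t(X)=\min_{|T|\le t}F(X\cup T).$$

Examples are the number $F_1$ of operational nodes, the number $F_2$ of pairs of operational nodes connected within their layer, and the size of the largest remaining component.

**Definition 2 (Random alignment)** A *pattern* $D$ is an arbitrary set of dependency arcs on $V$. Let $\pi$ consist of independent uniform permutations of $V_1$ and $V_2$. The *randomly aligned network* has layers $G_1,G_2$ and arcs $(\pi x,\pi y)$ for $(x,y)\in D$.

The layers, the pattern and the metric are fixed before $\pi$ is drawn. Any arc distribution that is invariant under relabeling the nodes of each layer is a mixture of such models. This covers independent arcs, random one-to-one coupling, and the instances of [16].

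### 2.1 Deterministic Failure Propagation

Let $R(C)$ be the set reachable from $C$ in $D$ by at most $S$ arcs, where $S=\infty$ is allowed. Attacking $\pi C$ disables $\pi R(C)$. The optimum for the realized network is
$$\mathrm{OPT}_k=\min_{|C|\le k}F(\pi R(C)).$$

### 2.2 Probabilistic Failure Propagation

A *scenario* $\omega$ retains each arc of $D$ independently with probability $p$. The set $R_\omega(C)$ is defined as above, using the retained arcs. The attacker's loss is $F(\pi R_\omega(C))$. As in [16], it is evaluated by $\mathrm{CVaR}_\alpha$, the mean over the worst $1-\alpha$ fraction of outcomes.

### 2.3 Failure Propagation with Feedback

Each layer may also have a *failure rule*. This is a map $\Phi_\ell:2^{V_\ell}\to2^{V_\ell}$ that is monotone under inclusion and satisfies $X\subseteq\Phi_\ell(X)$. The main example is the *supply rule*: $\Phi_\ell(X)$ consists of the nodes having no path that avoids $X$ to a designated supply node.

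Let $\Phi$ apply the two rules layerwise, and let $\Gamma(X)$ be the set of heads of the arcs leaving $X$. An attack $C$ produces the increasing sequence
$$Y^{-1}=\emptyset,\qquad Y^s=\Phi\big(C\cup\Gamma(Y^{s-1})\big)\quad(s\ge0).\tag{1}$$
If $\Phi$ is the identity, this is deterministic propagation. In the feedback model we assume that the arcs are independent, each possible arc leaving layer $\ell$ being present with probability $\rho_\ell<1$.

**Definition 3 (Single-layer oracle)** A *$\kappa$-oracle* is a deterministic procedure that, given $X\subseteq V_\ell$ and $t$, returns $T'\subseteq V_\ell$ with
$$|T'|\le\kappa t,\qquad |\Phi_\ell(X\cup T')|\ge\max_{|T|\le t}|\Phi_\ell(X\cup T)|.$$

## 3 Computational Complexity

We first show that some assumption on the alignment is needed, and that logarithmic losses remain unavoidable under random alignment.

**Proposition 1** *Fix $\varepsilon>0$. Unless P = NP, no polynomial-time algorithm finds, for every network with $S=1$, an attack of at most $2^{\log^{1-\varepsilon}n}k$ nodes with $F_2\le\frac32\mathrm{OPT}_k$.*

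*Proof* In the label cut problem, each edge of a graph has one of $q$ labels, and one seeks the fewest labels whose edges separate two terminals. For every $\varepsilon>0$, it is NP-hard to approximate within $2^{\log^{1-\varepsilon}N}$, where $N$ is the input size [18].

Let layer 2 consist of the labels, as isolated nodes. In layer 1, replace each nonterminal vertex by a clique of size $q+1$ and each terminal by a clique of size $M$. Replace each edge by a node that is adjacent to both of its cliques and depends on its label. Take $M=20(N_0+q)$, where $N_0$ counts the layer-1 nodes outside the terminal cliques.

A cut with $k$ labels gives $\mathrm{OPT}_k\le(M+N_0)^2$. Conversely, an attack of at most $q$ nodes destroys no clique. Collect the attacked labels and the labels of the attacked edge nodes. If they do not form a cut, then
$$F_2\ge\binom{2M-q}{2}>\tfrac32(M+N_0)^2.$$
Trying every $k\le q$, with the set of all labels as a fallback, would therefore approximate label cut. The polynomial increase in size is absorbed by changing $\varepsilon$. □

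**Proposition 2** *Unless NP ⊆ BPP, there is $c>0$ such that no polynomial-time algorithm attains $F_2\le(1+\eta)\mathrm{OPT}_k$ with $ck\log n$ nodes, with probability at least $2/3$, in every randomly aligned network. This holds for every $\eta\ge0$.*

*Proof* Take a set cover instance. Let layer 2 consist of the sets, as isolated nodes. Let layer 1 be a clique containing two copies of each element, each depending on the sets that contain it. Relabeling produces an isomorphic network.

A cover of size $k$ gives $\mathrm{OPT}_k=0$. An attack with $F_2=0$ disables a copy of every element, and hence yields a cover that is no larger than the attack. The logarithmic hardness of set cover [6] now applies. □

**Proposition 3** *Fix $c>0$. There are patterns and monotonic metrics with the following property. For any set $H$ of at most $\log^c n$ nodes chosen independently of $\pi$, with probability $1-o(1)$ the inequality $F^t(\pi R(H))\le\mathrm{OPT}_1$ requires $t=\Omega(\log n/\log\log n)$.*

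*Proof* Let $|V_2|=m$ and $|V_1|=m^2$. Divide layer 1 into $m$ equal groups, each depending on its own node of layer 2. Mark $M=\lfloor m/(\ln m)^{c+1}\rfloor$ nodes of layer 1, and let $F$ count the operational marked nodes. The expected number of marked nodes in $\pi R(H)$ is at most $|H|M/m=o(1)$.

Put $j=\lfloor\ln m/(2(c+2)\ln\ln m)\rfloor$. For large $m$, a given group receives exactly $j$ marked nodes with probability at least
$$\binom Mj(2m)^{-j}\cdot\tfrac12\ \ge\ \tfrac12\Big(\frac{M}{2jm}\Big)^j\ \ge\ \tfrac12m^{-1/2}.$$
The group loads are negatively associated [9]. Hence some group receives at least $j$ marked nodes with probability at least $1-e^{-\sqrt m/2}$. One attacked node disables that group. If $\pi R(H)$ contains no marked node, matching this requires $t\ge j$. □

## 4 Reduction to the Static Problem: Deterministic Setup

### 4.1 Comparing two cascades

**Definition 4 (Domination)** For $a\ge1$, a set $Z$ *$a$-dominates* $Y$ if
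$$|Z\setminus Y|\ge a\,|Y\setminus Z|.$$

This is equivalent to $|Z|-|Y|\ge(a-1)|Y\setminus Z|$. The property is preserved when $Z$ is enlarged.

A *product set* contains the elements of a finite ground set independently. For an upward-closed family $\mathcal U$, let $d(X,\mathcal U)=\min\{|T|:X\cup T\in\mathcal U\}$.

**Lemma 1** *Let $P$ and $B$ be product sets with inclusion probabilities $p_v$ and $p'_v$. Suppose that $\lambda>1$ and $p'_v(1-p_v)\ge\lambda p_v(1-p'_v)$ for all $v$. If $\mathcal U$ is upward closed and $\Pr(P\in\mathcal U)>0$, then*
$$\Pr\big(d(B,\mathcal U)>t\big)\le\frac{\lambda^{-t}}{\Pr(P\in\mathcal U)}.$$

*Proof* By Markov's inequality, it suffices to prove $\mathbb E\lambda^{d(B,\mathcal U)}\le1/\Pr(P\in\mathcal U)$. We use induction on the ground set, the empty case being trivial.

Fix an element $v$ with probabilities $p,p'$, and put $q=1-p$ and $q'=1-p'$. Let $\mathcal U_0\subseteq\mathcal U_1$ be the sections of $\mathcal U$ with $v$ absent and present. Let $f_0\le f_1$ be their probabilities under $P$, and put $x=f_0/f_1$.

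If $v\in B$, the distance is $d(B\setminus v,\mathcal U_1)$. Otherwise it is at most $d(B,\mathcal U_0)$ and at most $1+d(B,\mathcal U_1)$. By induction,
$$\Pr(P\in\mathcal U)\,\mathbb E\lambda^{d(B,\mathcal U)}\le(p+qx)\big(p'+q'\min\{1/x,\lambda\}\big).$$
The right side is nondecreasing for $x\le1/\lambda$. For $1/\lambda\le x\le1$ it equals
$$1+(1-x)(q'p/x-p'q)\le1.\qquad\square$$

The hypothesis holds if $p'_v\ge\lambda p_v$. By Bernoulli's inequality, it also holds if $1-p'_v\le(1-p_v)^\lambda$.

**Lemma 2** *Let $Y,Z\subseteq V$ be fixed, and suppose that $Z_\ell$ $\lambda$-dominates $Y_\ell$ in both layers, where $\lambda>1$. For every monotonic $F$,*
$$\Pr_\pi\big(F^t(\pi Z)>F(\pi Y)\big)\le2(n+1)^2\lambda^{-t/2}.$$

*Proof* Condition on $K=\pi(Y\cap Z)$. Each of the sets $P=\pi(Y\setminus Z)$ and $B=\pi(Z\setminus Y)$ is then uniform among the subsets of $V\setminus K$ with its prescribed size in each layer.

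Let $\tilde P$ and $\tilde B$ be the product sets with the same marginals. A binomial variable on at most $n$ trials with integer mean equals that mean with probability at least $1/(n+1)$, since the mean is its mode. Thus any event for $P$ has at most $(n+1)^2$ times its probability for $\tilde P$. The same holds for $B$ and $\tilde B$.

Put $\epsilon=\lambda^{-t/2}$, and let $y$ be the least value with $\Pr(F(K\cup\tilde P)\le y)\ge\epsilon$. Then
$$\Pr\big(F(K\cup\tilde P)<y\big)<\epsilon.$$
Lemma 1, applied to $\mathcal U=\{X:F(K\cup X)\le y\}$, gives
$$\Pr\big(F^t(K\cup\tilde B)>y\big)\le\epsilon.$$
Transfer both bounds to $P$ and $B$. Outside the two exceptional events, $F^t(\pi Z)\le y\le F(\pi Y)$. □

### 4.2 Minimizing an arbitrary monotonic metric

A *greedy step for layer $\ell$* adds to $H$ a node of $V$ that increases $|R(H)_\ell|$ as much as possible.

**Lemma 3** *After $\lceil2k\lambda\rceil+\lfloor2k\ln n\rfloor$ greedy steps for layer $\ell$, the set $R(H)_\ell$ $\lambda$-dominates $R(C)_\ell$ for every $C$ with $|C|\le k$.*

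*Proof* Fix $C$ and track $u=|R(C)_\ell\setminus R(H)_\ell|$, which never increases. Some node of $C$ would gain at least $u/k$, so the greedy step does too. Hence each step gains at least $u/(2k)$ nodes outside $R(C)$, or multiplies $u$ by at most $1-1/(2k)$.

If at least $\lceil2k\lambda\rceil$ steps are of the first kind, the total gain outside $R(C)$ is at least $\lambda$ times the final value of $u$. Otherwise more than $2k\ln n$ steps are of the second kind, and the final value of $u$ is zero. □

**Theorem 1** *Fix the layers, the pattern, the number of stages and a monotonic metric $F$. For each $k\ge1$, greedy steps on the pattern produce a set $H_k$ of $O(k\log n)$ nodes, independent of $F$. There are budgets $t_k=O(k\log n/\log\log n)$ such that, with probability at least $1-1/n$ over the alignment,*
$$F^{t_k}\big(\pi R(H_k)\big)\le\mathrm{OPT}_k\qquad\text{for all }k\le n.$$

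*Proof* Take $\lambda=2+\ln n$, and let $H_k$ be the union of the sets given by Lemma 3 for the two layers. Put
$$t_k=\left\lceil\frac{2(k+5)\ln(n+1)}{\ln\lambda}\right\rceil.$$
Apply Lemma 2 with $Z=R(H_k)$ and $Y=R(C)$, for each of the at most $(n+1)^k$ sets $C$ with $|C|\le k$. The total failure probability is at most
$$\sum_{k=1}^n2(n+1)^{k+2}(n+1)^{-(k+5)}\le\frac1n.\qquad\square$$

If $T$ solves the static problem, the attack $\pi H_k\cup T$ has value at most $\mathrm{OPT}_k$, since the cascade started by $T$ can only help.

The algorithm need not be told $D$ and $\pi$ separately. It can run the greedy steps on the realized network and break ties by a uniformly random order. The induced order on the pattern is independent of $\pi$.

### 4.3 Minimizing the number of connected pairs

**Lemma 4** *Given $X$, $t$ and $\eta\in(0,1]$, one can find in polynomial time a set $T$ of $O(\eta^{-1}t\log n)$ nodes with $F_2(X\cup T)\le(1+\eta)F_2^t(X)$.*

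*Proof* Remove $X$ and consider the linear program
$$\min\sum_{\{u,v\}}z_{uv}\quad\text{subject to}\quad\sum_vy_v\le t,\qquad z_{uv}+\sum_{w\in Q}y_w\ge1,\qquad y,z\ge0.$$
Here $Q$ ranges over all $u$–$v$ paths, endpoints included. Shortest paths give a separation oracle, and the optimal value is at most $F_2^t(X)$.

Put $\theta=\eta/(1+\eta)$. Give node $v$ the weight $w_v=y_v/\theta$, and let $W=\sum_v w_v$. We will delete $O(W\log n)$ nodes so that every pair that stays connected is joined, before these deletions, by a path of weight less than 1. Such a pair has $z_{uv}\ge1-\theta=1/(1+\eta)$, which proves the lemma.

If $W=0$, nothing needs to be deleted. Otherwise first delete the at most $4W$ nodes of weight at least $1/4$. Choose a remaining node as a center, and let $d(v)$ be the least weight of a remaining path from it to $v$. Define
$$\partial(r)=\{v:d(v)-w_v\le r<d(v)\},\qquad \mathrm{vol}(r)=\frac Wn+\sum_v\min\{w_v,(r-d(v)+w_v)^+\}.$$
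The right derivative of $\mathrm{vol}$ is $|\partial(r)|$, and its values lie between $W/n$ and $(n+1)W/n$. Hence some $r\in[1/4,1/2)$ satisfies
$$|\partial(r)|\le4\ln(n+1)\,\mathrm{vol}(r).$$

Delete $\partial(r)$. This separates the nonempty ball $\{v:d(v)\le r\}$ from the other nodes. Set the ball aside and repeat. Two nodes of a ball are joined by a path of weight at most $2r<1$, and the chosen volumes sum to at most $2W$. □

**Theorem 2** *For deterministic propagation in a randomly aligned network, any $S$ and any $\eta\in(0,1]$, a polynomial-time algorithm finds an attack of*
$$O\!\left(\frac{k\log^2n}{\eta\log\log n}\right)$$
*nodes that has $F_2\le(1+\eta)\mathrm{OPT}_k$ with probability at least $1-1/n$.*

*Proof* Apply Lemma 4 with $X=\pi R(H_k)$ and $t=t_k$, and use Theorem 1. □

The theorem also serves the defender. On the same high-probability event, if the computed attack leaves $N$ connected pairs, then every $k$-node attack leaves at least $N/(1+\eta)$.

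## 5 Reduction to the Static Problem: Stochastic Setup

Cascade sizes may now vary greatly between scenarios, so we run the greedy rule at every scale. The first-phase set $H$ is chosen in advance. The static problem is solved after its cascade has been observed.

**Theorem 3** *Fix a monotonic metric $F$, a budget $k$ and $\eta\in(0,1)$. A randomized algorithm, running in time polynomial in $n$ and $1/\eta$, computes from the pattern a set $H$ of $O(\eta^{-1}k\log^2n)$ nodes with the following property. For some $t=O(k\log n+\log(1/\eta))$, with probability at least $1-2/n$ over the alignment and the algorithm,*
$$\Pr_\omega\Big(F^t(\pi R_\omega(H))>F(\pi R_\omega(C))\Big)\le\eta\qquad\text{for all }|C|\le k.$$

*Proof* Call $\omega$ *good* for $(H,C)$ if $R_\omega(H)$ 2-dominates $R_\omega(C)$ in each layer. Sample $O(n/\eta^2)$ scenarios. By Hoeffding's inequality, with probability at least $1-1/n$ the empirical and true frequencies of good scenarios differ by at most $\eta/4$ for all $4^n$ pairs $(H,C)$.

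Put $J=\lceil\log_2n\rceil+1$ and $M=\lceil56kJ/\eta\rceil$. For each layer, run one round for each scale $b=2^{J-1},\dots,2,1$. Let $g_\omega$ be the number of failures gained in that layer since the round began. The round makes $M$ greedy additions to $H$, each maximizing the empirical mean of $\min\{g_\omega,7b\}$.

Fix $C$, and put $u_\omega=|R_\omega(C)_\ell\setminus R_\omega(H)_\ell|$. Call $\omega$ *exceptional* for a round if that round ends with $g_\omega\le6b$ and $u_\omega\ge b$. Let $\beta$ be the empirical frequency of such scenarios.

At every step of the round, adding all of $C$ would raise the objective by at least $\beta b$. The objective is submodular, so each greedy addition raises it by at least $\beta b/k$. It never exceeds $7b$, and therefore $\beta\le7k/M$. Over all $2J$ rounds, at most an $\eta/4$ fraction of the sampled scenarios is exceptional.

Every other sampled scenario is good. Indeed, if each round for a layer ends with $u_\omega<b$, then finally $u_\omega=0$. Otherwise take the first round that ends with $u_\omega\ge b$. It began with $u_\omega<2b$ and gained more than $6b$ nodes. More than $4b$ of these lie outside $R_\omega(C)$. This gives 2-domination, which later additions preserve.

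Thus, for every $C$, the true probability of a scenario that is not good is at most $\eta/2$. For a fixed $C$, apply Lemma 2 to each good scenario and then use Markov's inequality. The good scenarios in which the comparison fails have total probability above $\eta/2$ for at most a fraction
$$4\eta^{-1}(n+1)^22^{-t/2}$$
of the alignments. Take $t=\lceil2\log_2(4(n+1)^{k+3}/\eta)\rceil$ and sum over $C$. □

**Corollary 1** *For $F_2$, there is a polynomial-time two-phase attack with $O(\eta^{-1}k\log^2(n/\eta))$ nodes whose loss $\mathcal L$ satisfies, with probability at least $1-2/n$ and for all $\alpha\in[0,1)$,*
$$\mathrm{CVaR}_\alpha(\mathcal L)\le(1+\eta)\min_{|C|\le k}\mathrm{CVaR}_\alpha\big(F_2(\pi R_\omega(C))\big)+\frac{\eta}{1-\alpha}F_2(\emptyset).$$

*Proof* Use Lemma 4 in the second phase. For every $C$, outside an event of probability at most $\eta$, the loss is at most $(1+\eta)F_2(\pi R_\omega(C))$. On that event it is at most $F_2(\emptyset)$. The bound follows because CVaR is monotone, subadditive and positively homogeneous. □

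## 6 Reduction to a Single Layer: Setup with Feedback

With feedback, the failed set is no longer a union of single-node cascades, and Lemma 3 does not apply. We use the following procedure, which has parameters $S$, $r$ and $t$.

**Procedure** Start with $T=\emptyset$ and $Z^{-1}=\emptyset$. For $s=0,\dots,S$:

1. For each layer $\ell$, repeat $r$ times: call the oracle on $(T\cup\Gamma(Z^{s-1}))_\ell$ with budget $t$, and add its answer to $T$.
2. Set $Z^s=\Phi(T\cup\Gamma(Z^{s-1}))$.

The output $T$ has at most $2(S+1)r\kappa t$ nodes. By monotonicity, attacking all of $T$ at stage 0 disables at least $Z^s$ by stage $s$.

### 6.1 A given number of stages

We show that domination survives a stage, at the price of decreasing its parameter by one.

**Lemma 5** *Let $\Psi$ be a map between finite sets' power sets that is monotone under inclusion. Let $a\ge1$ be an integer and let $L\ge1$. Let $P,B$ be independent product sets whose inclusion probabilities satisfy $1-p'_v\le(1-p_v)^{a+1}$. With probability at least $1-2e^{-L}$, there is a set $T$ with $|T|\le2(a+1)^2L$ such that $\Psi(B\cup T)$ $a$-dominates $\Psi(P)$.*

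*Proof* The family
$$\mathcal U_P=\{X:\Psi(X)\text{ $a$-dominates }\Psi(P)\}$$
is upward closed. Let $B'$ be the union of $a$ fresh copies of $P$. Call a value of $P$ *bad* if
$$\Pr(B'\in\mathcal U_P)<\epsilon:=e^{-aL}/(a+1),$$
and let $\beta$ be the probability that $P$ is bad.

Take independent copies $P_0,\dots,P_a$. Let $u_i$ count the elements of $\Psi(P_i)$ that lie in no other $\Psi(P_j)$, and choose $i$ with $u_i$ smallest. The set $\Psi(\bigcup_{j\ne i}P_j)$ misses at most $u_i$ elements of $\Psi(P_i)$. It contains at least $\sum_{j\ne i}u_j\ge au_i$ other elements. Thus some index $i$ always satisfies $\bigcup_{j\ne i}P_j\in\mathcal U_{P_i}$.

Restricting to the event that all copies are bad gives
$$\beta^{a+1}\le(a+1)\beta\epsilon,$$
so $\beta\le e^{-L}$. If $P$ is not bad, apply Lemma 1 to $B'$ and $B$ with $\lambda=1+1/a$. Since $\ln\lambda\ge1/(a+1)$, the probability that $d(B,\mathcal U_P)>2(a+1)^2L$ is at most
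$$(a+1)e^{aL-2(a+1)L}\le e^{-L}.\qquad\square$$

**Lemma 6** *Suppose that $Z^*=\Phi_\ell(X\cup T^*)$ $a$-dominates $Y$, where $a\ge1$ is an integer and $|T^*|\le t$. Then $a$ successive oracle calls with budget $t$, started from any superset of $X$, produce a failed set that $a$-dominates $Y$.*

*Proof* Let $Z^{(i)}$ be the failed set after $i$ calls. Each call could have chosen $T^*$, so
$$|Z^{(i)}|\ge|Z^{(i-1)}\cup Z^*|.$$
Therefore $|Z^{(1)}|\ge|Z^*|$, and each later call gains at least $z=|Z^*\setminus Z^{(a)}|$ nodes. It follows that
$$|Z^{(a)}|-|Y|\ge|Z^*|-|Y|+(a-1)z\ge(a-1)\big(|Y\setminus Z^*|+z\big)\ge(a-1)|Y\setminus Z^{(a)}|.\qquad\square$$

**Theorem 4** *Consider arbitrary failure rules with $\kappa$-oracles, independent arcs, and $k,S\ge1$. The procedure finds an attack of*
$$O\big(\kappa S^4(k+S^2)\log n\big)$$
*nodes. With probability at least $1-1/n$, after $S$ stages this attack has disabled at least as many nodes in each layer as any attack of at most $k$ nodes.*

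*Proof* Use $r=S+1$ and $t=k+\lceil2(S+1)^2L\rceil$, where
$$L=\big(k+(S+1)^2+1\big)\ln(n+1)+\ln(4S).$$
Fix an attack $C$ with cascade $(Y^s)$, and put $a_s=S+1-s$. We prove that
$$Z^s_\ell\ \text{ $a_s$-dominates }\ Y^s_\ell\qquad(0\le s\le S,\ \ell=1,2).\tag{2}$$
At $s=S$ this gives $|Z^S_\ell|\ge|Y^S_\ell|$, as required.

The sets in (2) depend on the arcs, so we first justify the use of Lemma 5. Condition on all arcs leaving layer 2. Partition $V_1$ into cells $A_{ij}$, where $i$ and $j$ are the first stages at which a node belongs to $Y^i$ and to $Z^j$. The indices range over $\{0,\dots,S-1,\infty\}$, with $\infty$ meaning that the node has not entered by stage $S-1$. Let $I=(I_{ij})$ be the array of images $I_{ij}=\Gamma(A_{ij})$.

Both processes use the arcs leaving layer 1 only through the sets
$$\Gamma(Y^s_1)=\bigcup_{i\le s,\ j}I_{ij},\qquad\Gamma(Z^s_1)=\bigcup_{i,\ j\le s}I_{ij}.$$
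Given any proposed array $I$, we can therefore replay both processes and obtain a single partition $A(I)$. Let $m(I)$ be its table of cell sizes. The actual array can equal $I$ only if $\Gamma(A_{ij}(I))=I_{ij}$ for all $i,j$.

For a fixed partition, the images of the cells are independent product sets. Their joint law $\mu_m$ depends only on the size table $m$. Hence the actual array equals $I$ with probability at most $\mu_{m(I)}(I)$. For any events $\mathcal E_m$, this gives
$$\Pr\big(I\in\mathcal E_{m(I)}\big)\le\sum_m\mu_m(\mathcal E_m).\tag{3}$$
The sum has at most $(n+1)^{(S+1)^2}$ terms.

Fix $1\le s\le S$ and define
$$K=\bigcup_{i,j<s}I_{ij},\qquad P=\bigcup_{i<s\le j}I_{ij},\qquad B=\bigcup_{j<s\le i}I_{ij}.$$
These are the images of $Y_1^{s-1}\cap Z_1^{s-1}$, of $Y_1^{s-1}\setminus Z_1^{s-1}$, and of $Z_1^{s-1}\setminus Y_1^{s-1}$. Under $\mu_m$ they are independent.

Whether (2) holds for layer 1 at stage $s-1$ is determined by $m$. If it does, then $P$ and $B$ satisfy the hypothesis of Lemma 5 with $a=a_s$. Condition on $K$, and apply that lemma to $\Psi(X)=\Phi_2(C_2\cup K\cup X)$. Note that $\Psi(P)=Y_2^s$.

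Now use (3). Except with probability $2e^{-L}(n+1)^{(S+1)^2}$, statement (2) for layer 1 at stage $s-1$ implies the existence of $T^*\supseteq C_2$, with $|T^*|\le t$, such that
$$\Phi_2\big(\Gamma(Z_1^{s-1})\cup T^*\big)\ \text{ $a_s$-dominates }\ Y_2^s.$$
Lemma 6 then gives (2) for layer 2 at stage $s$. The other direction is symmetric. At stage 0, statement (2) follows from Lemma 6 with $T^*=C_\ell$.

Finally, sum over both directions, all stages and all attacks. The failure probability is at most
$$4S(n+1)^{k+(S+1)^2}e^{-L}\le1/n.\qquad\square$$

### 6.2 Completed cascades

For $\delta\in(0,1]$, the *weakened network* has the same layers and failure rules, and arc probabilities $\rho_\ell/(1+\delta)$. It may be coupled with the original network in any way, for instance by randomly discarding arcs.

**Theorem 5** *Consider arbitrary failure rules with $\kappa$-oracles and independent arcs. The procedure finds an attack of $O(\kappa\delta^{-2}k\log^2n)$ nodes. With probability at least $1-1/n$, within $O(\delta^{-1}\log n)$ stages it disables at least as many nodes in each layer as the completed cascade of any $k$-node attack on the weakened network.*

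*Proof* Put $\gamma=\sqrt{1+\delta}$ and $L=(k+4)\ln(n+1)$. Run the procedure with
$$r=1,\qquad t=k+\lceil2L/\ln\gamma\rceil,\qquad S=\lceil2\log_\gamma n\rceil+2.$$
For real $m\ge0$, let $P_\ell(m)\subseteq V_\ell$ be the union of $\lfloor m\rfloor$ independent out-neighborhoods drawn with the weakened probability. Let $f_\ell(m)$ be the largest integer $y$ for which some $C'\subseteq V_\ell$ with $|C'|\le k$ satisfies
$$\Pr\big(|\Phi_\ell(C'\cup P_\ell(m))|\ge y\big)\ge e^{-L}.$$
The function $f_\ell$ is nondecreasing.

For a fixed attack, or for the procedure, list the nodes of each layer in order of failure, followed by the remaining nodes. Each node is listed before its outgoing arcs are examined. The listed out-neighborhoods are therefore independent, with their original distribution.

Apply the definition of $f_\ell$ to every prefix of these lists and every attack on the weakened network. Except with probability $2(n+1)^{k+1}e^{-L}$, all those cascades satisfy
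$$|Y^i_\ell|\le f_\ell\big(|Y^{i-1}_{3-\ell}|\big)\qquad\text{for all }i\ge0.\tag{4}$$

For the original network, Bernoulli's inequality gives
$$(1-\rho)^m\le\big(1-\rho/(1+\delta)\big)^{\gamma\lfloor\gamma m\rfloor}.$$
Lemma 1 with $\lambda=\gamma$ therefore compares the image of a prefix of length $m$ with $P_\ell(\gamma m)$. Except with probability $e^{-L}$, at most $t$ further deletions raise the number of failures to $f_\ell(\gamma m)$. Write $z^s_\ell=|Z^s_\ell|$. By the oracle guarantee, except with probability $2(n+1)e^{-L}$,
$$z^s_\ell\ge f_\ell\big(\gamma z^{s-1}_{3-\ell}\big)\qquad(0\le s\le S).\tag{5}$$

In each layer, $z^s_\ell>\gamma z^{s-1}_\ell$ holds for at most $1+\log_\gamma n$ stages. So some $s\le S$ has $z^s_\ell\le\gamma z^{s-1}_\ell$ in both layers. At that stage, (5) yields $f_\ell(z^s_{3-\ell})\le z^s_\ell$. Induction on $i$ in (4) now gives $|Y^i_\ell|\le z^s_\ell$ for every $i$. The two exceptional probabilities sum to at most $1/n$. □

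**Corollary 2** *For the supply rule on layers of maximum degree $\Delta\ge1$, Theorems 4 and 5 hold with polynomial-time oracles having $\kappa=O(\Delta\log^2n)$.*

*Proof* Given a graph and an integer $x$, the algorithm of Feige and Krauthgamer [7] finds a set of exactly $x$ nodes whose edge boundary is within $O(\log^2n)$ of the minimum. A designated root can be kept out of the set by attaching a sufficiently large clique to it. We use this algorithm in the manner of [14].

Remove $\Phi_\ell(X)$ and join a root to the surviving supply nodes. If $t$ deletions disable a set $A$ of further nodes, then every edge leaving $A$ meets a deleted node. The boundary of $A$ therefore has at most $(\Delta+1)t$ edges. Conversely, any set avoiding the root is disabled by deleting the inner endpoints of its boundary edges.

Run the algorithm for every $x$. Among the sets whose boundary is at most $(\Delta+1)t$ times the approximation factor, take the largest and return those inner endpoints. □

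## 7 Conclusion

Under random alignment and deterministic propagation, the critical node problem for any fixed monotonic metric separates into greedy coverage and a static problem, with a logarithmic increase in the budget. For pairwise connectivity, the budget factor achievable in polynomial time lies between $\Omega(\log n)$, assuming NP ⊄ BPP, and $O(\log^2n/\log\log n)$. For adversarial alignments it is at least nearly polynomial unless P = NP.

All guarantees here enlarge the budget, and none covers dependencies that are correlated with the geography of the layers. Three questions remain open. The first is whether Corollary 1 holds without observing the cascade. The second is whether completed cascades with feedback can be matched without weakening the benchmark. The third is whether Section 6 extends from independent arcs to the bidirectional one-to-one coupling of [4].
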